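# The Rate at Which Approximate Minimizers Approach the Solution of a Relaxed Problem under Gaussian Tilts. Applications to Subdifferential Calculus

Claude

*Autonomous unpublished manuscript*

In a separable Hilbert space carrying a nondegenerate centered Gaussian measure, we determine all continuous seminorms with the following property: for every proper function and almost every linear tilt in the interior of the domain of its conjugate, the $\varepsilon$-minimizers approach the solution of the relaxed problem at the rate $\sqrt\varepsilon$. In these seminorms the rescaled sets of $\varepsilon$-minimizers converge to an ellipsoid. As an application, the directions along which every continuous convex function has a second-order expansion almost everywhere form the interpolation space $(X,H)_{1/2,4}$, where $H$ is the Cameron–Martin space.

*Keywords:* Relaxed minimization problem, approximate minima, $\varepsilon$-subdifferential, Gaussian measure, Alexandrov's theorem

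*2020 Mathematics Subject Classification:* Primary 49J52, 46G05; Secondary 28C20, 90C48

## 1. Introduction

Let $X$ be a real separable Hilbert space and let $h:X\to\mathbb R\cup\{+\infty\}$ be a proper function, not necessarily convex. For $y\in X$ consider the tilted problem

$$(\mathcal P_y):\quad \text{minimize } h(x)-\langle x,y\rangle \ \text{ s.t. } x\in X$$

and its closed convex relaxation

$$(\mathcal P'_y):\quad \text{minimize } h^{**}(x)-\langle x,y\rangle \ \text{ s.t. } x\in X .$$

Write $M_\varepsilon h(y)$ for the set of $\varepsilon$-solutions of $(\mathcal P_y)$. López and Volle [12, Theorems 3.3 and 3.5] recovered the optimal set $\partial h^*(y)$ of $(\mathcal P'_y)$ from these sets (see also [8, 9]). For $y\in\operatorname{int}\operatorname{dom}h^*$ their formula reads

$$\partial h^*(y)=\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\,M_\varepsilon h(y). \tag{1}$$

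We ask how fast the sets in (1) shrink. At a prescribed $y$ they can shrink arbitrarily slowly. In finite dimensions, Alexandrov's theorem [1] gives the rate $\sqrt\varepsilon$ for almost every $y$. In infinite dimensions, the norm diameters may fail to tend to zero for almost every $y$ with respect to every nondegenerate Gaussian measure [13]. The question is therefore the following. *Given a Gaussian measure $\gamma$ on the tilts, in which seminorms does (1) converge at the rate $\sqrt\varepsilon$, for every $h$ and $\gamma$-almost every $y\in\operatorname{int}\operatorname{dom}h^*$?*

Theorem 3.6 answers this for all continuous seminorms and every nondegenerate centered $\gamma$. It also shows that the rate always comes with an ellipsoidal limit shape, common to $(\mathcal P_y)$ and $(\mathcal P'_y)$. For a seminorm $\langle Rx,x\rangle^{1/2}$, Theorem 3.7 turns the criterion into

$$\sum_{m,n}\frac{\langle Re_m,e_n\rangle^2}{\sigma_m^2+\sigma_n^2}<\infty, \tag{2}$$

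where $e_n$ and $\sigma_n^2$ are the eigenvectors and eigenvalues of the covariance $Q$ of $\gamma$. Corollaries 4.1 and 4.2 identify the directions along which Alexandrov's theorem holds for $\gamma$, and Corollary 4.4 treats supremum functions.

The closest earlier work is that of Ota [14], who obtains sharp bounds and an ellipsoidal limit for the near-maximizers of a Gaussian process in its canonical metric. In our setting that metric is $|Q^{1/2}x|$, which corresponds to the Cameron–Martin directions, and we claim no novelty in this case. Our contribution is the exact range of validity, which in infinite dimensions is always strictly larger. It includes directions along which the translates of $\gamma$ are mutually singular. Second derivatives of convex functions on spaces with measures were studied by Bogachev and Goldys [4]. For the different problem of finding points of second-order differentiability along the whole space, see [5] and its recent solution for separable spaces in [17].

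## 2. Notation and preliminary facts

We identify $X$ with its dual and write $|\cdot|$ for the norm and $\mathbb B$ for the closed unit ball. The Hilbert–Schmidt norm is $\|\cdot\|_2$, and $u\otimes u$ is the operator $x\mapsto\langle u,x\rangle u$.

The class of proper lower semicontinuous convex functions is $\Gamma(X)$. For a proper $h$, with $f=h^*$ and $f(y)\in\mathbb R$,

$$M_\varepsilon h(y)=\{u: h(u)+f(y)-\langle u,y\rangle\le\varepsilon\}.$$

The set of $\varepsilon$-solutions of $(\mathcal P'_y)$ is the $\varepsilon$-subdifferential $\partial_\varepsilon f(y)$, and

$$M_\varepsilon h(y)\subset\overline{\operatorname{co}}\,M_\varepsilon h(y)\subset\partial_\varepsilon f(y). \tag{3}$$

The three sets coincide if $h\in\Gamma(X)$. If $f$ is $r$-Lipschitz, they lie in $r\mathbb B$.

Throughout, $\gamma$ is a centered Gaussian measure on $X$ with injective covariance $Q$ (see [3]). We fix an orthonormal basis $(e_n)$ with $Qe_n=\sigma_n^2e_n$, $\sigma_n>0$. We put $J:=Q^{1/2}$, so that the Cameron–Martin space is $H=JX$, and $\int|My|^2d\gamma(y)=\|JM\|_2^2$ for every bounded symmetric $M$. The orthogonal projection onto $X_n:=\operatorname{span}\{e_1,\dots,e_n\}$ is $P_n$; it commutes with $J$.

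For a continuous seminorm $q$, let $X_q$ be the completion of $X/\ker q$. An *ellipsoid* in $X_q$ is the image of $\mathbb B$ under a compact linear operator; it may be degenerate. We define $c_\gamma(q)\in[0,+\infty]$ as the least constant $c$ such that

$$\sum_j q(u_j)^2\le c\,\Big\|J\sum_j u_j\otimes u_j\Big\|_2\quad\text{for all finite families }(u_j)\text{ in }X. \tag{4}$$

For a finite convex function $f$ and a bounded operator $T$ on $X$, set

$$\Delta f(y;w):=f(y+w)+f(y-w)-2f(y),\qquad K_Tf(y):=\sup_{v\ne0}\frac{\Delta f(y;Tv)}{|v|^2}.$$

If $u,u'\in\partial_\varepsilon f(y)$, then $\langle u-u',Tv\rangle\le2\varepsilon+\Delta f(y;Tv)$. Hence, for $\lambda,\varepsilon>0$,

$$\Delta f(y;Tv)\le\lambda|v|^2\ \text{ for }|v|\le\sqrt{2\varepsilon/\lambda}\quad\Longrightarrow\quad|T^*(u-u')|^2\le8\lambda\varepsilon. \tag{5}$$

We say that $f\in\Gamma(X)$ has a *second-order expansion along $T$* at $y\in\operatorname{int}\operatorname{dom}f$ if $\partial f(y)=\{x\}$ and there is a compact positive operator $A$ with

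$$f(y+Tv)=f(y)+\langle x,Tv\rangle+\tfrac12\langle Av,v\rangle+o(|v|^2)\quad\text{as }v\to0. \tag{6}$$

Two classical results will be used.

*Alexandrov's theorem* [1]. A finite convex function on $\mathbb R^n$ has a second-order Taylor expansion at Lebesgue-almost every point. By Fubini's theorem, if $f$ is convex and continuous on $X$, then for $\gamma$-almost every $y$ each function $X_n\ni w\mapsto f(y+w)$ has such an expansion at $0$. At these points $\partial f(y)$ is a singleton, since $\bigcup_n X_n$ is dense.

*Hopf's maximal inequality* [11, Section 1.6]. If a Markov operator $\Pi$ preserves a probability measure $\mu$, and $0\le\varphi\in L^1(\mu)$, then

$$\mu\Big\{\sup_{k\ge1}\frac1k\sum_{j=0}^{k-1}\Pi^j\varphi>\lambda\Big\}\le\frac1\lambda\int\varphi\,d\mu\quad\text{for all }\lambda>0. \tag{7}$$

## 3. The rate of convergence to the optimal set of $(\mathcal P'_y)$

The main result (Theorem 3.6) rests on five lemmas. The first is a domination statement in the spirit of Pietsch [15].

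**Lemma 3.1.** *Let $q$ be a continuous seminorm and $0\le c<\infty$. Then $c_\gamma(q)\le c$ if and only if there is an operator $B$ with $\|B\|_2\le c$ and*

$$q(x)^2\le\langle Jx,Bx\rangle\quad\text{for all }x\in X. \tag{8}$$

**Proof.** The Hilbert–Schmidt inner product of $B$ and $J(u\otimes u)$ is $\langle Ju,Bu\rangle$. So (8) implies (4) by the Cauchy–Schwarz inequality.

Conversely, assume (4) and $q\neq0$. The set

$$\mathcal C:=\Big\{J\sum_ju_j\otimes u_j:\ \sum_jq(u_j)^2=1\Big\}$$

is nonempty and convex, and its elements have Hilbert–Schmidt norm at least $1/c$. Let $Z$ be the element of least norm in its closure, and let $B:=Z/\|Z\|_2^2$. Then $\|B\|_2\le c$, and the inner product of $B$ with any element of $\mathcal C$ is at least $1$. This gives (8) when $q(x)>0$. If $q(x)=0$, then $\mathcal C+sJ(x\otimes x)\subset\mathcal C$ for all $s>0$, whence $\langle Jx,Bx\rangle\ge0$. $\square$

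The next lemma is the key estimate. The Ornstein–Uhlenbeck semigroup is a familiar tool for near-maximizers of Gaussian fields [6]. Here we need a nonsymmetric one (see [7]), built from $B$.

**Lemma 3.2.** *Let $T$ be bounded and $B$ Hilbert–Schmidt, with*

$$|T^*x|^2=\langle Jx,Bx\rangle\quad\text{for all }x\in X. \tag{9}$$

*Then, for every $r$-Lipschitz convex function $f$ on $X$ and every $\lambda>0$,*

$$\gamma\{K_Tf>7\lambda\}\le r\|B\|_2/\lambda .$$

**Proof.** Put $W:=r\|B\|_2$. We may assume that $\lambda\ge W$.

*Step 1. A semigroup on $X_n$.* In Steps 1–3 we fix $n$ and regard $f$, $J$ and $B_n:=P_nBP_n$ as defined on $X_n$. Let $\mu$ be the standard Gaussian measure on $X_n$, and put

$$F(z):=f(Jz),\qquad N:=B_nJ^{-1},\qquad S_t:=e^{-tN}.$$

By (9), $\nu(a):=\langle a,Na\rangle^{1/2}$ is a seminorm, and $\nu(Jx)=|T^*x|$ for $x\in X_n$. Moreover,

$$|a|^2-|S_ta|^2=2\int_0^t\nu(S_sa)^2ds. \tag{10}$$

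In particular each $S_t$ is a contraction. Let $\zeta_t$ be a centered Gaussian vector with covariance $I-S_t^*S_t$, and define

$$\Pi_t\varphi(z):=\mathbb E\,\varphi(S_t^*z+\zeta_t).$$

Adding covariances shows that $\Pi_t\Pi_s=\Pi_{t+s}$ and that $\Pi_t$ preserves $\mu$.

*Step 2. A maximal estimate.* Define

$$D_t(z):=r|J(S_t^*z-z)|,\qquad\Psi_t:=\Pi_tF-F+D_t .$$

Since $f$ is $r$-Lipschitz and convex,

$$\Psi_t(z)\ge\mathbb EF(z+\zeta_t)-F(z)\ge0. \tag{11}$$

The triangle inequality, and Jensen's inequality for the convex function $D_s$, give

$$D_{t+s}(z)\le D_t(z)+D_s(S_t^*z)\le D_t(z)+\Pi_tD_s(z).$$

Therefore $\Psi_{t+s}\le\Psi_t+\Pi_t\Psi_s$, and so $\Psi_{k\delta}\le\sum_{j<k}\Pi_\delta^j\Psi_\delta$. By the invariance of $\mu$ and the identity $JN^*=B_n^*$,

$$\frac1\delta\int\Psi_\delta\,d\mu=\frac1\delta\int D_\delta\,d\mu\ \longrightarrow\ r\int|B_n^*z|\,d\mu(z)\le W\quad\text{as }\delta\downarrow0 .$$

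Apply (7) with $\delta=2^{-m}$. The sets $\{\sup_k\Psi_{k\delta}/(k\delta)>\lambda\}$ increase with $m$, and $\Psi_t(z)$ is continuous in $t$. It follows that, outside a set of $\mu$-measure at most $W/\lambda$,

$$\Psi_t(z)\le\lambda t\quad\text{for all }t>0. \tag{12}$$

*Step 3. From (12) to second differences.* Let $z$ satisfy (12), and put $y=Jz$. Take $\varepsilon\ge0$, $x\in\partial f(y)$ and $u\in\partial_\varepsilon f(y)$, the subdifferentials being computed in $X_n$. With $a:=J(u-x)$ we have

$$F(z+\zeta)-F(z)-\langle Jx,\zeta\rangle\ge\max\{0,\langle a,\zeta\rangle-\varepsilon\}\quad\text{for all }\zeta\in X_n.$$

The variable $\langle a,\zeta_t\rangle$ is centered Gaussian, and its variance $\tau^2$ is given by (10). Taking expectations and using (11) and (12), we get

$$\lambda t\ge\frac{\tau}{\sqrt{2\pi}}-\frac\varepsilon2. \tag{13}$$

Since $S_s$ is a contraction commuting with $N$, we have $|a-S_sa|\le s|Na|$ and $|N(a-S_sa)|\le2|Na|$. Thus

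$$\nu(a-S_sa)^2\le2s|Na|^2,\qquad\text{where }|Na|=|B_n(u-x)|\le2W\le2\lambda .$$

Now $\nu(a)\le\nu(S_sa)+\nu(a-S_sa)$. Taking norms in $L^2(0,t)$ and using (10) and (13), we obtain

$$\sqrt t\,\nu(a)\le\frac\tau{\sqrt2}+2\lambda t\le(\sqrt\pi+2)\lambda t+\frac{\sqrt\pi}2\varepsilon .$$

Optimizing in $t$ yields

$$|T^*(u-x)|^2=\nu(a)^2\le2(\pi+2\sqrt\pi)\lambda\varepsilon\le14\lambda\varepsilon. \tag{14}$$

Given $v\in X$, put $w:=P_nTv$ and choose $u\in\partial f(y+w)$. Then $u\in\partial_\varepsilon f(y)$ for $\varepsilon:=f(y)-f(y+w)+\langle u,w\rangle\ge0$. By (14),

$$f(y+w)-f(y)-\langle x,w\rangle=\langle T^*(u-x),v\rangle-\varepsilon\le\sqrt{14\lambda\varepsilon}\,|v|-\varepsilon\le\tfrac72\lambda|v|^2 .$$

Adding the same inequality for $-v$ gives $\Delta f(y;P_nTv)\le7\lambda|v|^2$.

*Step 4. Passage to the limit.* The image of $\mu$ under $J$ is the image of $\gamma$ under $P_n$. Hence the closed set

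$$C_n:=\{y\in X:\ \Delta f(P_ny;P_nTv)\le7\lambda|v|^2\text{ for all }v\in X\}$$

has $\gamma$-measure at least $1-W/\lambda$. The same bound holds for $\limsup_nC_n$. On this set $K_Tf\le7\lambda$, by the continuity of $f$. $\square$

The next two lemmas follow the scheme used in [14] for the canonical metric: separate a finite-dimensional part, apply Alexandrov's theorem to it, and fill the ellipsoid with optimizers of perturbed problems. The convergence of rescaled $\varepsilon$-subdifferentials in finite dimensions goes back to Hiriart-Urruty and Seeger [10].

**Lemma 3.3.** *Let $T$ and $B$ be as in Lemma 3.2. Then every $f\in\Gamma(X)$ has a second-order expansion along $T$ at $\gamma$-almost every point of $\operatorname{int}\operatorname{dom}f$.*

**Proof.** The interior of $\operatorname{dom}f$ is a countable union of open balls on which $f$ is Lipschitz. On a ball where the constant is $r$, the function $f$ coincides with the globally $r$-Lipschitz convex function $\sup_{|u|\le r}\{\langle u,\cdot\rangle-f^*(u)\}$. The assertion is local, so we may assume that $f$ is Lipschitz on $X$.

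The operators $(I-P_n)T$ and $(I-P_n)B(I-P_n)$ satisfy (9), and the Hilbert–Schmidt norm of the latter tends to $0$. By Lemma 3.2, $\kappa_n:=K_{(I-P_n)T}f\to0$ in measure. Restrict $n$ to a subsequence along which the convergence holds almost everywhere. Fix $y$ such that $\kappa_n=\kappa_n(y)\to0$ and Alexandrov's expansion holds along every $X_n$. Write $\partial f(y)=\{x\}$ and

$$\rho_t(w):=t^{-2}\big(f(y+tw)-f(y)-t\langle x,w\rangle\big). \tag{15}$$

The functions $\rho_t$ are convex and nonnegative, so $\rho_t((I-P_n)Tv)\le\kappa_n|v|^2$. As $t\downarrow0$, $\rho_t(P_nTv)$ converges, uniformly on bounded sets of $v$, to a nonnegative quadratic form $a_n(v)$ of finite rank.

Write $Tv=w_1+w_2$ with $w_1=P_nTv$. For $0<\theta<1$, convexity gives

$$(1+\theta)\rho_t\Big(\frac{w_1}{1+\theta}\Big)-\theta\rho_t\Big(-\frac{w_2}\theta\Big)\le\rho_t(Tv)\le(1-\theta)\rho_t\Big(\frac{w_1}{1-\theta}\Big)+\theta\rho_t\Big(\frac{w_2}\theta\Big).$$

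Hence, uniformly for $v\in\mathbb B$ as $t\downarrow0$,

$$\frac{a_n(v)}{1+\theta}-\frac{\kappa_n}\theta-o(1)\le\rho_t(Tv)\le\frac{a_n(v)}{1-\theta}+\frac{\kappa_n}\theta+o(1).$$

Take $\theta=1/2$, and compare the left side for a large $n$ with the right side for one fixed index. This shows that $a_n\le C$ on $\mathbb B$ for all large $n$, with $C$ independent of $n$. Consequently

$$\limsup_{t\downarrow0}\ \sup_{v\in\mathbb B}|\rho_t(Tv)-a_n(v)|\le\frac{C\theta}{1-\theta}+\frac{\kappa_n}\theta .$$

Let $n\to\infty$ and then $\theta\downarrow0$. We find that $(a_n)$ is uniformly Cauchy on $\mathbb B$, and that $\rho_t(T\,\cdot)$ converges uniformly on $\mathbb B$ to its limit. This limit has the form $\frac12\langle Av,v\rangle$, where $A$ is a norm limit of positive operators of finite rank. Thus (6) holds. $\square$

**Lemma 3.4.** *Let $h$ be proper, and suppose that $f=h^*$ has the expansion (6) at $y\in\operatorname{int}\operatorname{dom}f$. If $M_\varepsilon h(y)\subset Z_\varepsilon\subset\partial_\varepsilon f(y)$, then*

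$$\frac{T^*(Z_\varepsilon-x)}{\sqrt{2\varepsilon}}\ \longrightarrow\ E:=A^{1/2}\mathbb B\quad\text{as }\varepsilon\downarrow0,$$

*in the Hausdorff distance of $X$.*

**Proof.** Put $t=\sqrt{2\varepsilon}$ and keep the notation (15). By (6), $\rho_t(Tv)\to\frac12\langle Av,v\rangle$ uniformly on bounded sets.

Let $u\in\partial_\varepsilon f(y)$ and $w:=T^*(u-x)/t$. Then $\langle w,v\rangle\le\rho_t(Tv)+\frac12$ for all $v$. Fix $0<\delta\le1$. For a unit vector $d$, take $v=sd$ with $s=(\langle Ad,d\rangle+\delta^2)^{-1/2}$. These numbers $s$ are bounded and bounded away from $0$. So, uniformly in $u$ and $d$,

$$\langle w,d\rangle\le\frac1s+o(1)\le|A^{1/2}d|+\delta+o(1).$$

Since $|A^{1/2}d|$ is the support function of $E$, the distance from $w$ to $E$ tends to $0$ uniformly in $u$.

Next, fix $v$ with $\langle Av,v\rangle<1$. For small $t$ choose $u_t\in M_{t^3}h(y+tTv)$, and put $w_t:=T^*(u_t-x)/t$. By (3),

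$$\rho_t(Tv')\ge\rho_t(Tv)+\langle w_t,v'-v\rangle-t\quad\text{for all }v'\in X.$$

Taking $v'=v+\delta d$ with $|d|\le1$ gives $\limsup_{t\downarrow0}|w_t-Av|\le\delta\|A\|/2$ for every $\delta>0$. Hence $w_t\to Av$. Furthermore,

$$h(u_t)+f(y)-\langle u_t,y\rangle\le t^2\big(t+\langle w_t,v\rangle-\rho_t(Tv)\big)=\varepsilon\big(\langle Av,v\rangle+o(1)\big).$$

So $u_t\in M_\varepsilon h(y)$ for small $t$. The points $Av$ with $\langle Av,v\rangle<1$ are dense in the compact set $E$, and applying the above to a finite net of them completes the proof. $\square$

The last lemma provides the obstruction. It replaces a quadratic function by its restrictions to randomly shifted lattices.

**Lemma 3.5.** *If $c_\gamma(q)=+\infty$, there is a $1$-Lipschitz convex function $f$ on $X$ such that*

$$\limsup_{\varepsilon\downarrow0}\frac{\operatorname{diam}_q\partial_\varepsilon f(y)}{\sqrt\varepsilon}=+\infty\quad\text{for }\gamma\text{-almost every }y. \tag{16}$$

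**Proof.** *Step 1. The construction.* Since (4) fails for every $c$, there are disjoint finite index sets $I_k$, $k\ge1$, and vectors $u_j$ such that

$$\sum_{j\in I_k}q(u_j)^2=1,\qquad\|JG_k\|_2\le4^{-k},\qquad\text{where }G_k:=\sum_{j\in I_k}u_j\otimes u_j .$$

Chebyshev's inequality gives $\gamma\{y:|G_ky|>2^{-k-1}\}\le4^{1-k}$. By the Borel–Cantelli lemma, almost every $y$ satisfies

$$|G_ky|\le2^{-k-1}\quad\text{for all large }k. \tag{17}$$

Choose $\delta_k>0$ with $\delta_k\sum_{j\in I_k}|u_j|\le2^{-k-1}$ and $\delta_k^2\operatorname{card}I_k\le2^{-k}$. Given shifts $\theta_j\in[0,1]$, let $L_j:=\delta_k(\mathbb Z+\theta_j)$ for $j\in I_k$, and define

$$f_k(y):=\sup\Big\{\sum_{j\in I_k}\big(s_j\langle u_j,y\rangle-\tfrac12s_j^2\big):\ s_j\in L_j,\ \Big|\sum_{j\in I_k}s_ju_j\Big|\le2^{-k}\Big\}. \tag{18}$$

The lattice points nearest to $0$ are feasible, so $-2^{-k}\le f_k(0)\le0$. Each $f_k$ is convex and $2^{-k}$-Lipschitz. Hence $f:=\sum_kf_k$ is convex and $1$-Lipschitz.

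*Step 2. Pairs of approximate subgradients.* Let $|G_ky|\le2^{-k-1}$. For $j\in I_k$, let $s_j$ and $s_j'$ be the endpoints of an interval of the lattice $L_j$ containing $\langle u_j,y\rangle$, with $s_j$ the nearer one. Every choice of these endpoints is feasible in (18), because the resulting vector lies within $2^{-k-1}$ of $G_ky$.

The choice $(s_j)$ is optimal even without the norm constraint. Thus $x_k:=\sum_{j\in I_k}s_ju_j\in\partial f_k(y)$. Replacing one $s_j$ by $s_j'$ lowers the objective by

$$\varepsilon_j:=\delta_k^2U_j,\qquad\text{where }U_j:=\operatorname{dist}\big(\delta_k^{-1}\langle u_j,y\rangle-\theta_j,\ \mathbb Z+\tfrac12\big).$$

Therefore $x_k+(s_j'-s_j)u_j\in\partial_{\varepsilon_j}f_k(y)$. Add to both vectors the sum of fixed subgradients of the $f_l$ at $y$, $l\ne k$; this series converges in norm. We obtain two elements of $\partial_{\varepsilon_j}f(y)$ which differ by $\pm\delta_ku_j$. If $U_j>0$, it follows that

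$$\frac{(\operatorname{diam}_q\partial_{\varepsilon_j}f(y))^2}{\varepsilon_j}\ge\frac{q(u_j)^2}{U_j}. \tag{19}$$

*Step 3. Choice of the shifts.* Let the $\theta_j$ be independent and uniform on $[0,1]$. For fixed $y$, the $U_j$ are independent and uniform on $[0,\frac12]$. Since $\sum_jq(u_j)^2=\infty$, we have $\sum_j\mathbb P\{U_j\le q(u_j)^2/m\}=\infty$ for every $m\in\mathbb N$. By the second Borel–Cantelli lemma, almost surely all the $U_j$ are positive and $\limsup_jq(u_j)^2/U_j=\infty$.

By Fubini's theorem, there is one choice of the shifts for which this holds for $\gamma$-almost every $y$. As $\varepsilon_j\to0$, (17) and (19) give (16). $\square$

We can now answer the question raised in the introduction.

**Theorem 3.6.** *For a continuous seminorm $q$ on $X$, the following assertions are equivalent.*

(a) *$c_\gamma(q)<\infty$.*

(b) *There is a Hilbert–Schmidt operator $B$ such that $q(x)^2\le\langle Q^{1/2}x,Bx\rangle$ for all $x\in X$.*

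(c) *For every proper $h$ and $\gamma$-almost every $y\in\operatorname{int}\operatorname{dom}h^*$, the problem $(\mathcal P'_y)$ has a unique solution $x_y$, and the sets*

$$\frac{M_\varepsilon h(y)-x_y}{\sqrt{2\varepsilon}},\qquad\frac{\overline{\operatorname{co}}\,M_\varepsilon h(y)-x_y}{\sqrt{2\varepsilon}},\qquad\frac{\partial_\varepsilon h^*(y)-x_y}{\sqrt{2\varepsilon}}$$

*converge as $\varepsilon\downarrow0$ to one and the same ellipsoid, in the Hausdorff distance of $X_q$.*

(d) *For every $h\in\Gamma(X)$ with bounded domain, the set of $y$ such that $\operatorname{diam}_qM_\varepsilon h(y)=O(\sqrt\varepsilon)$ as $\varepsilon\downarrow0$ is not $\gamma$-null.*

*Suppose these assertions hold, $h$ is proper and bounded below, and $\operatorname{dom}h\subset r\mathbb B$. Then, for each $\lambda>0$, outside a set of $\gamma$-measure at most $56\,r\,c_\gamma(q)/\lambda$ one has*

$$\operatorname{diam}_q\partial_\varepsilon h^*(y)\le\sqrt{\lambda\varepsilon}\quad\text{for all }\varepsilon>0. \tag{20}$$

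**Proof.** The equivalence of (a) and (b) is Lemma 3.1.

*Step 1. (b) implies (c) and (20).* Choose $B$ with $\|B\|_2\le c_\gamma(q)$. The operator $\frac12(JB+B^*J)$ is positive; let $T$ be its square root. Then (9) holds, and $q(x)\le|T^*x|$. So the map sending $T^*x$ to the class of $x$ extends to a contraction $L:\overline{T^*X}\to X_q$.

By Lemmas 3.3 and 3.4 and by (3), for almost every $y\in\operatorname{int}\operatorname{dom}h^*$ the images under $T^*$ of the three sets in (c) converge to $A^{1/2}\mathbb B$. This limit lies in $\overline{T^*X}$. Applying $L$ gives (c), with the ellipsoid $LA^{1/2}\mathbb B$.

Under the last assumptions of the theorem, $h^*$ is $r$-Lipschitz. By Lemma 3.2, $K_Th^*\le\lambda/8$ outside a set of measure at most $56\,r\,c_\gamma(q)/\lambda$. Then (20) follows from (5).

*Step 2. (c) implies (d).* A function in $\Gamma(X)$ with bounded domain is bounded below, so $\operatorname{dom}h^*=X$. It remains to note that ellipsoids are bounded.

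*Step 3. (d) implies (a).* If $c_\gamma(q)=\infty$, take $f$ from Lemma 3.5 and put $h:=f^*$. Then $h\in\Gamma(X)$, $\operatorname{dom}h\subset\mathbb B$ and $M_\varepsilon h(y)=\partial_\varepsilon f(y)$. So (16) contradicts (d). $\square$

In particular, whenever the rate $\sqrt\varepsilon$ holds for all $h$, the $\varepsilon$-solution sets of $(\mathcal P_y)$ and $(\mathcal P'_y)$ are at $q$-Hausdorff distance $o(\sqrt\varepsilon)$ for almost every $y\in\operatorname{int}\operatorname{dom}h^*$. At this scale the convex hull in (1) has no effect.

For Hilbertian seminorms the constant $c_\gamma(q)$ can be computed exactly.

**Theorem 3.7.** *Let $R$ be a bounded positive operator, $R_{mn}:=\langle Re_n,e_m\rangle$, and $q(x)=\langle Rx,x\rangle^{1/2}$. Then*

$$c_\gamma(q)^2=\mathcal I(R):=\sum_{m,n}\frac{2R_{mn}^2}{\sigma_m^2+\sigma_n^2}.$$

*If $\mathcal I(R)<\infty$, there is a Hilbert–Schmidt operator $B$ with $\langle Rx,x\rangle=\langle Jx,Bx\rangle$ for all $x$.*

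**Proof.** Suppose that $\mathcal I(R)<\infty$, and define $B_{mn}:=2\sigma_mR_{mn}/(\sigma_m^2+\sigma_n^2)$. Symmetrizing in $m$ and $n$ gives $\|B\|_2^2=\mathcal I(R)$. It also gives $\langle Jx,Bx\rangle=\langle Rx,x\rangle$ for $x\in\bigcup_kX_k$, and hence for all $x$. By Lemma 3.1, $c_\gamma(q)^2\le\mathcal I(R)$.

For the reverse inequality, let $\mathcal I_k$ be the sum restricted to $m,n\le k$, and put

$$G:=2\int_0^\infty e^{-tQ}P_kRP_k\,e^{-tQ}\,dt .$$

This operator is positive and of finite rank, so $G=\sum_ju_j\otimes u_j$ for some finite family. Its entries are $2R_{mn}/(\sigma_m^2+\sigma_n^2)$ for $m,n\le k$, and zero otherwise. Therefore

$$\sum_jq(u_j)^2=\operatorname{tr}(RG)=\mathcal I_k,\qquad\|JG\|_2^2=\mathcal I_k .$$

By (4), $c_\gamma(q)^2\ge\mathcal I_k$ for every $k$. $\square$

**Remark 3.8.** In finite dimensions, $\mathcal I(R)/4$ is the squared length of the tangent vector $R$ at $Q$ in the Wasserstein geometry of Gaussian measures [16].

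**Remark 3.9.** For $q(x)^2=\sum_n\omega_n\langle x,e_n\rangle^2$, the criterion (2) becomes

$$\sum_n\omega_n^2/\sigma_n^2<\infty. \tag{21}$$

The canonical seminorm has $\omega_n=\sigma_n^2$. If $\dim X=\infty$, then (21) always allows $\omega_n/\sigma_n^2\to\infty$, because $\sum_n\sigma_n^2<\infty$, and it never allows $\omega_n=1$.

More generally, let $q$ be any continuous seminorm invariant under sign changes of the coordinates. Averaging (8) over the signs gives $q(x)^2\le\sum_n\sigma_nB_{nn}\langle x,e_n\rangle^2$. Hence $c_\gamma(q)<\infty$ if and only if $q$ is dominated by a diagonal seminorm satisfying (21).

## 4. Applications to subdifferential calculus

We first determine the exact scope of Alexandrov's theorem for the measure $\gamma$.

**Corollary 4.1.** *Let $T$ be a bounded operator on $X$. If $\mathcal I(TT^*)<\infty$, then every $f\in\Gamma(X)$ has a second-order expansion along $T$ at $\gamma$-almost every point of $\operatorname{int}\operatorname{dom}f$. If $\mathcal I(TT^*)=\infty$, there is a $1$-Lipschitz convex function $f$ with*

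$$\limsup_{v\to0}\frac{\Delta f(y;Tv)}{|v|^2}=+\infty\quad\text{for }\gamma\text{-almost every }y.$$

**Proof.** In the first case Theorem 3.7 provides $B$ satisfying (9), and Lemma 3.3 applies. In the second case $q(x):=|T^*x|$ has $c_\gamma(q)=\infty$, and we take $f$ from Lemma 3.5. At a point $y$ where the upper limit above is finite, (5) gives $\operatorname{diam}_q\partial_\varepsilon f(y)=O(\sqrt\varepsilon)$. By (16), these points form a null set. $\square$

For $w\in X$ write $w_n:=\langle w,e_n\rangle$, and for $k\in\mathbb Z$ put

$$\beta_k(w):=2^k\sum_{n:\ 2^{-k-1}<\sigma_n\le2^{-k}}w_n^2 .$$

The condition $\sum_k\beta_k(w)^2<\infty$ is the dyadic description of the real interpolation space $(X,H)_{1/2,4}$; see [2, Section 5.6]. If $\dim X=\infty$, this space is strictly larger than $H$, which is described by $\sum_k2^k\beta_k(w)<\infty$.

**Corollary 4.2.** *For $w\in X$, the following assertions are equivalent.*

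(a) *For every continuous convex $f:X\to\mathbb R$, the function $t\mapsto f(y+tw)$ has a second-order Taylor expansion at $t=0$ for $\gamma$-almost every $y$.*

(b) *For every proper $h$ and $\gamma$-almost every $y\in\operatorname{int}\operatorname{dom}h^*$, the oscillation of $\langle\cdot,w\rangle$ on $M_\varepsilon h(y)$ is $O(\sqrt\varepsilon)$ as $\varepsilon\downarrow0$.*

(c) *$w\in(X,H)_{1/2,4}$.*

**Proof.** Apply Corollary 4.1 to $Tv=\langle v,e_1\rangle w$, and Theorems 3.6 and 3.7 to $q(x)=|\langle x,w\rangle|$. Each of (a) and (b) is then equivalent to the finiteness of

$$\mathcal I(w\otimes w)=\sum_{m,n}\frac{2w_m^2w_n^2}{\sigma_m^2+\sigma_n^2}.$$

If $\sigma_m$ and $\sigma_n$ belong to the dyadic intervals with indices $k$ and $l$, the denominator is comparable to $4^{-\min\{k,l\}}$. Hence $\mathcal I(w\otimes w)$ is comparable, with absolute constants, to $\sum_{k,l}2^{-|k-l|}\beta_k(w)\beta_l(w)$. This sum lies between $\sum_k\beta_k(w)^2$ and $3\sum_k\beta_k(w)^2$. $\square$

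**Example 4.3.** Let $\gamma$ be the Wiener measure on $L^2(0,1)$, so that

$$e_n(s)=\sqrt2\sin\big((n-\tfrac12)\pi s\big),\qquad\sigma_n=\big((n-\tfrac12)\pi\big)^{-1}.$$

For $\alpha\ge0$, the operator $T_\alpha e_n:=n^{-\alpha}e_n$ parametrizes the Sobolev space of order $\alpha$ attached to this basis. The Cameron–Martin space corresponds to $\alpha=1$. By Corollary 4.1 and (21), every continuous convex function has a second-order expansion along $T_\alpha$ almost everywhere if and only if $\alpha>3/4$.

A single direction may be rougher. By Corollary 4.2, the direction $w=\sum_nn^{-1}(\log(n+1))^{-b}e_n$ satisfies (a) if and only if $b>1/4$.

We finish with supremum functions. Let $f=\sup_{i\in I}f_i$, where $I\neq\emptyset$ and $f_i\in\Gamma(X)$. For $y\in\operatorname{dom}f$ put $I_\varepsilon(y):=\{i:f_i(y)\ge f(y)-\varepsilon\}$, and

$$V_\varepsilon(y):=\bigcup_{i\in I_\varepsilon(y)}\partial_\varepsilon f_i(y),\qquad Z_\varepsilon(y):=\bigcup_{i\in I_\varepsilon(y)}\partial_{\varepsilon-f(y)+f_i(y)}f_i(y).$$

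At interior points of $\operatorname{dom}f$ one has $\partial f(y)=\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\,V_\varepsilon(y)$ by [12, Remark 4.3].

**Corollary 4.4.** *Let $q$ be a continuous seminorm. If $c_\gamma(q)<\infty$, then for every such family and $\gamma$-almost every $y\in\operatorname{int}\operatorname{dom}f$ the following hold: $\partial f(y)=\{x_y\}$; the sets $(Z_\varepsilon(y)-x_y)/\sqrt{2\varepsilon}$ converge in $X_q$ to an ellipsoid; and*

$$\sup\{q(u-x_y):u\in\overline{\operatorname{co}}\,V_\varepsilon(y)\}=O(\sqrt\varepsilon).$$

*If $c_\gamma(q)=\infty$, the last estimate fails almost everywhere for some family with Lipschitz supremum.*

**Proof.** We may assume that $\operatorname{dom}f\ne\emptyset$. Then $h:=\inf_if_i^*$ is proper and $h^*=f$. By the Fenchel inequality, $u\in Z_\varepsilon(y)$ if and only if $f_i^*(u)+f(y)-\langle u,y\rangle\le\varepsilon$ for some $i$. Hence, for $0<\varepsilon<1$,

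$$M_{\varepsilon-\varepsilon^2}h(y)\subset Z_\varepsilon(y)\subset M_\varepsilon h(y),\qquad\overline{\operatorname{co}}\,V_\varepsilon(y)\subset\partial_{2\varepsilon}f(y).$$

The first part now follows from Theorem 3.6(c). For the second, take the family consisting of the single function given by Lemma 3.5. $\square$
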